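\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\method}{\textsc{FairBranch}}

\title{Boosting Against the Best Fair Ensemble:\\
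The Exact Cost of Equalized Odds and Equal Opportunity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without constraints, boosting approaches the exponential loss of the best ensemble of weak hypotheses, even on non-separable data. We ask how closely a booster whose output must be fair can approach the best \emph{fair} ensemble. For fairness at every decision threshold we determine the answer exactly. The optimal approximation factor is $\sqrt{e/2}$ for equal opportunity and $e/2$ for equalized odds. Both are attained, with exact fairness on the training data and for any number of groups, by training on label-balanced distributions and then solving a linear program. Neither can be improved by additional rounds. Deeper weak learners do help: with trees of depth $k$, the optimal factor for equalized odds is the value of an explicit extremal problem for polynomials, and it equals $1+\Theta(1/\log^2k)$. This yields a polynomial-time approximation scheme that needs no assumption on the data. The choice of loss matters. For the logistic loss, no constant factor is attainable at any depth.
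\end{abstract}

\section{Introduction}
\label{sec:intro}

AdaBoost has two classical guarantees. If the weak learner always has a fixed positive edge, the exponential loss falls geometrically \citep{freund1997}. If not, the loss still comes within $\eps$ of that of any ensemble of norm $B$ after $\mathrm{poly}(B,1/\eps)$ rounds \citep{mukherjee2013}. The second guarantee is the relevant one for fairness, since error rates can differ between groups only when errors remain.

\citet{asiaee2026} ask what fairness costs in this theory. Their algorithm, \textsc{FairProj}, projects the AdaBoost weights onto a set of group-balanced distributions, and they bound its exponential loss when the edge exceeds a term measuring the size of the projection. Their analysis leaves two questions open. First, as they stress, it constrains the training distributions and gives no fairness guarantee for the classifier. Second, it bounds the cost incurred by one algorithm and does not show that any cost is necessary.

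We answer both questions by finding the fair counterpart of the second guarantee. The output score must satisfy equal opportunity or equalized odds, and its loss is compared with that of the best ensemble satisfying the same constraint. The benchmark has already paid for any conflict between fairness and accuracy in the data, so the ratio measures the additional cost of having to reach fairness by boosting.

\paragraph{Our approach.}
The upper and lower bounds rest on one observation.
\begin{enumerate}
\item A booster can refine a partition of each group until no weak hypothesis has an edge on the label-balanced distribution of a cell. With trees of depth $k$, every ensemble then has the same first $k$ moments on the positive and negative examples of that cell.
\item These moments suffice to imitate each threshold of an unknown ensemble, with the step function replaced by a polynomial of degree $k$. The imitations can be assembled into one fair score.
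\item Conversely, an ensemble with matching moments can be hidden from every booster. We make a different threshold hard in each group, and fairness forces all groups to pay for all of these thresholds.
\end{enumerate}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A guarantee for the classifier.} We give a booster whose output is exactly fair and whose loss is within a constant factor of the best fair ensemble. It needs no edge assumption. The guarantee extends to unfair ensembles, each charged for its unfairness (Theorem~\ref{thm:upper}).
\item \textbf{The exact cost.} The best factor over all boosters is $\sqrt{e/2}\approx1.166$ for equal opportunity and $e/2\approx1.359$ for equalized odds (Theorem~\ref{thm:main}).
\item \textbf{The role of depth.} We determine the best factor for equalized odds at every tree depth. Depth $\exp(\Theta(\eta^{-1/2}))$ is necessary and sufficient for a factor $1+\eta$, which gives an approximation scheme (Corollary~\ref{cor:ptas}).
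\item \textbf{The role of the loss.} For the logistic loss, the factor for equalized odds grows at least linearly in the number of groups at every depth (Theorem~\ref{thm:logistic}).
\end{enumerate}

\paragraph{What is not claimed.}
All guarantees concern the training sample. The output is a randomized branching program, and it uses the protected attribute at prediction time. The lower bounds are unconditional, but they apply only to algorithms that access the hypothesis class through a weak learner.

\section{Related Work}
\label{sec:related}

\paragraph{Fairness-aware boosting and reductions.}
Besides \textsc{FairProj}, fair boosting methods include the proxy-Lagrangian method FairGBM \citep{cruz2023} and optimal-transport regularization \citep{shilova2026}. The reduction of \citet{agarwal2018} competes with fair random mixtures of the hypotheses that its oracle optimizes over. With a stump oracle, its benchmark is therefore a randomly chosen stump. Ours is an additive ensemble of stumps. We know of no earlier constant-factor guarantee against this benchmark.

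\paragraph{Post-processing and hardness.}
\citet{hardt2016} defined equalized odds, for both decisions and scores, and equal opportunity. They enforced equalized odds by intersecting the groups' ROC regions, as we also do. \citet{woodworth2017} showed that correcting a loss minimizer in this way can be far from optimal. They also proved, under an assumption on random XOR formulas, that it is hard to match the hinge loss of the best linear predictor whose \emph{sign} is fair. Our benchmark is fair at every threshold, so their result does not conflict with our approximation scheme. \citet{cruz2024} found experimentally that post-processing matches in-processing methods. Theorem~\ref{thm:main} is a worst-case counterpart: post-processing a suitable partition is optimal among all boosters.

\paragraph{Branching programs and omniprediction.}
The two stages of our algorithm come from earlier work. The first is the branching-program booster of \citet{mansour2002}, with the splitting criterion of \citet{kearns1999} and balanced distributions as in \citet{kalai2005}. \citet{gopalan2022} showed that such programs achieve multicalibration \citep{hebert2018}, and deduced by Jensen's inequality that they compete with ensembles under convex losses. \citet{hu2023} and \citet{globus2023} post-process multicalibrated predictors under constraints. Their results give a factor of one when the constraints are convex in the prediction, or when the predictor is also accurate on the level sets of the benchmark. Equality of score distributions is not a convex constraint, and a weak learner does not supply the level sets of an ensemble. We determine what can be achieved when both conditions fail.

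\paragraph{Polynomial methods.}
Replacing a threshold by a polynomial is standard in agnostic learning, under assumptions on the marginal distribution \citep{kalai2008,daniely2015}. Here the exponential loss of the benchmark provides the necessary tail bounds. The duality between polynomial approximation and moment matching is also standard \citep[e.g.,][]{bazzi2009}. Logarithmic rates are characteristic of the weight $e^{-|u|}$ \citep{nevai1986,lubinsky2007,bizeul2025}. Our bound for equal opportunity uses a variant of the Carleman--Knopp inequality \citep{hardy1952}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem Setup}

The sample consists of $n$ examples $(x_i,a_i,y_i)\in\mathcal X\times[m]\times\{\pm1\}$, and each of the $m$ groups contains both labels. Let $(X,A,Y)$ be a uniformly random example, and let $\pi_\pm=\Pp(Y=\pm1)$. We write $\Pp_{a,y}$ and $\E_{a,y}$ for conditioning on $A=a$ and $Y=y$. A \emph{score} is a possibly randomized real function $g$ of $(x,a)$. Its exponential loss is $L(g)=\E e^{-Yg}$, which bounds the error of its sign. The false negative and false positive rates of a randomized binary test are denoted by $\FN$ and $\FP$.

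\begin{definition}[Fair scores]
A score satisfies \emph{equal opportunity} if its law under $\Pp_{a,+}$ does not depend on $a$. It satisfies \emph{equalized odds} if the same is also true under $\Pp_{a,-}$. We call it \emph{fair} when the notion is clear from context.
\end{definition}

Every thresholding of a fair score is thus an exactly fair classifier.

Let $\cH$ be a finite class of maps $\mathcal X\to\{\pm1\}$ that contains the constants and is closed under negation. The ensembles of norm at most $B$, which may depend on the group, are
\[
\cF_B=\Big\{f(x,a)=\sum_{h\in\cH}\alpha_{a,h}h(x)\ :\ \sum_h|\alpha_{a,h}|\le B\text{ for all }a\Big\}.
\]
Let $\OPT_B$ be the infimum of the loss over fair $f\in\cF_B$. Let $\cH_k$ be the class of $\pm1$-valued decision trees of depth at most $k$ whose nodes query members of $\cH$. Then $\cH_1=\cH$, and $\cH_k$ contains every product of at most $k$ members of $\cH$.

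\subsection{Boosters and the Price of Fairness}

\begin{definition}[Weak learner and booster]
A \emph{$(\rho,\nu)$-weak learner of depth $k$} maps each distribution $w$ on the sample to some $h:\mathcal X\to\{\pm1\}$ with
\[
\E_w[Yh(X)]\ \ge\ \rho\max_{h'\in\cH_k}\E_w[Yh'(X)]-\nu .
\]
A \emph{booster} sees the sample and makes $T$ adaptive calls to the weak learner, receiving $h_1,\dots,h_T$. It has no other access to $\cH$. It outputs a score that is an arbitrary randomized function of $(a,h_1(x),\dots,h_T(x))$.
\end{definition}

This model includes AdaBoost, \textsc{FairProj}, and any post-processing of their outputs.

\begin{definition}[Price]
\label{def:price}
A factor $C$ is \emph{attainable} at depth $k$ with $m$ groups if, for all $B,\eps>0$ and $\rho\in(0,1]$, there are $T<\infty$, $\nu>0$ and a booster with the following property. For every sample with $m$ groups, every $\cH$, and every $(\rho,\nu)$-weak learner of depth $k$, it makes at most $T$ calls and, with probability at least $1/2$, outputs a fair score of loss at most $C\cdot\OPT_B+\eps$. The \emph{price} of a fairness notion at depth $k$ is the infimum of the factors attainable for all $m$.
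\end{definition}

The number of calls may be arbitrarily large, but it may not depend on $n$, since otherwise the booster could memorize the sample. With one group the constraints are void, and the factor $1$ is attainable \citep{gopalan2022}.

\subsection{A Benchmark for Unfair Ensembles}

Few ensembles may be exactly fair on a given sample \citep{woodworth2017}. We therefore also compete with arbitrary ensembles, charging them the error rate of the worst group at each threshold.

\begin{definition}[Envelope loss]
For a score $f$ and a label $y$, let $V_y$ be a random variable with $\Pp(V_y\le t)=\max_a\Pp_{a,y}(yf\le t)$, and put
\[
\bar L_y(f)=\E e^{-V_y}=\int_\R e^{-t}\max_a\Pp_{a,y}(yf\le t)\,dt .
\]
The \emph{envelope losses} of $f$ are
\[
L^{\rm odds}(f)=\pi_+\bar L_+(f)+\pi_-\bar L_-(f),\qquad
L^{\rm opp}(f)=\pi_+\bar L_+(f)+\pi_-\E[e^{f}\mid Y=-1].
\]
\end{definition}

Each envelope loss equals $L(f)$ when $f$ is fair in the corresponding sense. More generally, if at every threshold each group's error rates are at most $\theta$ times the pooled rates, then both are at most $\theta L(f)$.

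\section{Method: Boosting on Balanced Cells}
\label{sec:method}

\subsection{Core Idea: Balance, Split, Then Equalize}

Within each group $a$ we maintain a partition of $\mathcal X$ into cells $z$, with masses $p_z=\Pp_{a,+}(z)$ and $q_z=\Pp_{a,-}(z)$. A cell is \emph{mixed} if $p_zq_z>0$. On a mixed cell we train with
\[
w_z=\tfrac12\Pp_{a,+}(\cdot\mid z)+\tfrac12\Pp_{a,-}(\cdot\mid z).
\]
This is the KL projection of the cell's distribution onto the constraint $\E_wY=0$. It is the kind of projection used by \citet{asiaee2026}, applied to the labels within a cell. Its purpose here is to extract the information that any fair ensemble could use. Fairness itself is imposed afterwards.

\subsection{The \method{} Algorithm}

Fix $\eps\in(0,1/2]$ and put $M=\ln(1/\eps)$. Let $\Gamma$ be the set of multiples of $\eps$ in $[-M-\eps,M+\eps]$.

\begin{algorithm}[ht]
\caption{\method{}}
\label{alg:main}
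\begin{algorithmic}[1]
\STATE {\bfseries Input:} sample, weak learner, fairness notion, $\eps\in(0,1/2]$, $\delta\in(0,1]$
\STATE Divide $[0,\pi/2]$ into $\lceil4\pi/\delta^2\rceil$ equal intervals
\FOR{each group $a$}
\STATE Start from the partition with one cell
\LOOP
\STATE {\bfseries Train:} for each mixed cell $z$, obtain $h_z$ from $w_z$ and set $\kappa_z=\E_{w_z}[Yh_z]$
\STATE {\bfseries Test:} if $\sum_z\sqrt{p_zq_z}\,\kappa_z^2\le\delta^2$, leave the loop
\STATE {\bfseries Split:} divide each mixed cell $z$ according to the value of $h_z$
\STATE {\bfseries Merge:} unite cells whose angles $\arctan\sqrt{p_z/q_z}$ lie in the same interval; attach cells with $p_z=q_z=0$ to any other cell
\ENDLOOP
\ENDFOR
\STATE {\bfseries Equalize:} among fair scores with values in $\Gamma$ whose law depends only on $(a,z)$, find one of least loss
\STATE {\bfseries Output:} this score $g$
\end{algorithmic}
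\end{algorithm}

The equalizing step is a linear program in the variables $\Pp(g=t\mid a,z)$, $t\in\Gamma$. It is feasible because $g\equiv0$ is fair. In particular, $L(g)\le1$.

\begin{lemma}[Discretization]
\label{lem:round}
If $g_0$ is a fair score with values in $[-\infty,\infty]$ whose law depends only on $(a,z)$, then the output satisfies $L(g)\le L(g_0)+2\eps$.
\end{lemma}

\begin{proof}
Clip $g_0$ to $[-M,M]$ and round it to the nearest point of $\Gamma$. The result is fair and has loss at most $e^{\eps/2}(L(g_0)+\eps)$. If $L(g_0)+\eps\le1$, this is at most $L(g_0)+2\eps$. Otherwise use $L(g)\le1$.
\end{proof}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Moment Transfer Under Balanced Training}

For a function $\psi$ and a mixed cell $z$ of group $a$, let $\Delta_z(\psi)=\E_{a,+}[\psi\mid z]-\E_{a,-}[\psi\mid z]$. Set $\Delta_z=0$ on the other cells.

\begin{lemma}[Moment transfer]
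\label{lem:transfer}
Run Algorithm~\ref{alg:main} with a $(\rho,\nu)$-weak learner of depth $k$, where $\nu\le\delta$. It makes $O(m\delta^{-4})$ calls. If $\psi$ is a linear combination of products of at most $k$ members of $\cH$, with coefficients of total absolute value at most $\bar B$, then the final partition of each group satisfies
\[
\sum_z\sqrt{p_zq_z}\,\Delta_z(\psi)^2\le(4\bar B\delta/\rho)^2 .
\]
\end{lemma}

\begin{proof}
Let $\Phi=\sum_z\sqrt{p_zq_z}\in[0,1]$. Let $\alpha$ and $\beta$ be the false negative and false positive rates of $h_z$ within $z$, so that $\kappa_z=1-\alpha-\beta$. By Cauchy--Schwarz, splitting multiplies the contribution of $z$ to $\Phi$ by
\[
\sqrt{(1-\alpha)\beta}+\sqrt{(1-\beta)\alpha}\le\sqrt{(2-\alpha-\beta)(\alpha+\beta)}=\sqrt{1-\kappa_z^2}\le1-\kappa_z^2/2 .
\]
The splits of one iteration therefore lower $\Phi$ by at least $\delta^2/2$.

A cell of angle $\vartheta$ contributes $(p_z+q_z)\frac12\sin2\vartheta$ to $\Phi$. The angle of a merged cell lies in the same interval as the angles of its parts, and that interval has length at most $\delta^2/8$. Since $\frac12\sin2\vartheta$ is $1$-Lipschitz and $\sum_z(p_z+q_z)=2$, merging raises $\Phi$ by at most $\delta^2/4$. Each group thus has at most $1+4/\delta^2$ iterations, each with $O(\delta^{-2})$ calls.

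For $h\in\cH_k$ we have $|\Delta_z(h)|=2|\E_{w_z}[Yh]|\le2(|\kappa_z|+\nu)/\rho$. Hence $|\Delta_z(\psi)|\le2\bar B(|\kappa_z|+\nu)/\rho$. The claim follows from the stopping rule, Minkowski's inequality and $\Phi\le1$.
\end{proof}

\subsection{Main Theorems: Exponential Loss with the Exact Fairness Cost}

For a real polynomial $r$, let $\|r\|_1$ be the sum of the absolute values of its coefficients, and define
\[
I_+(r)=\int_\R(1-r(u))_+\,e^{u}\,du,\qquad
I_-(r)=\int_\R r(u)_+\,e^{-u}\,du,\qquad
c(r)=\max\{I_+(r),I_-(r)\}.
\]
Translating the argument of $r$ multiplies the two integrals by reciprocal factors. Therefore
\begin{equation}
\label{eq:ck}
c_k:=\inf_{\deg r\le k}c(r)=\inf_{\deg r\le k}\tfrac12\big(I_+(r)+I_-(r)\big).
\end{equation}
The polynomial $r(u)=(1+u)/2$ has $c(r)=e/2$.

\begin{theorem}[Loss of \method{}]
\label{thm:upper}
Let $r$ have degree at most $k$, and put
\[
\bar B=(1+\|r\|_1)(1+B+M)^k,\qquad\delta=\frac{\rho\,\eps^2}{4\bar B\sqrt m}.
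\]
Given a $(\rho,\nu)$-weak learner of depth $k$ with $\nu\le\delta$, Algorithm~\ref{alg:main} makes $O(m^3\bar B^4\rho^{-4}\eps^{-8})$ calls and outputs an exactly fair score $g$ with the following guarantees.
\begin{enumerate}
\item[(a)] For equalized odds, $L(g)\le c(r)\,\OPT_B+4\eps$. If $r$ is nondecreasing, then moreover $L(g)\le c(r)\,L^{\rm odds}(f)+4\eps$ for every $f\in\cF_B$.
\item[(b)] For equal opportunity, $L(g)\le\sqrt{e/2}\,L^{\rm opp}(f)+4\eps$ for every $f\in\cF_B$. Depth $k=1$ suffices.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact price of fairness]
\label{thm:main}
At depth one, the price of equal opportunity is $\sqrt{e/2}$ and the price of equalized odds is $e/2$. At every depth $k$, the price of equalized odds is $c_k$, and $c_k=1+\Theta(1/\log^2k)$ as $k\to\infty$.
\end{theorem}

The upper bounds in Theorem~\ref{thm:main} follow from Theorem~\ref{thm:upper}. The lower bounds are Propositions~\ref{prop:odds} and~\ref{prop:opp}. The evaluation of $c_k$ is the following proposition, proved in Appendix~\ref{app:ck}.

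\begin{proposition}
\label{prop:ck}
We have $c_1=e/2$ and $c_k=1+\Theta(1/\log^2k)$. The upper bound $1+O(1/\log^2k)$ is achieved by nondecreasing polynomials.
\end{proposition}

\paragraph{Interpretation.}
Without constraints, a weak learner for $\cH$ suffices to match every ensemble over $\cH$. Under a fairness constraint it suffices only up to a constant factor. This factor does not accumulate over rounds or groups, but further rounds cannot remove it. To remove it, the weak learner must fit interactions between hypotheses, even though the benchmark is additive.

\begin{corollary}[Approximation scheme]
\label{cor:ptas}
For each fixed $\eta>0$ there is an algorithm that, given the sample and $\cH$ explicitly, runs in time $\mathrm{poly}(n,|\cH|,m,B,1/\eps)$ and outputs a score $g$ with equalized odds such that
\[
L(g)\le(1+\eta)\inf_{f\in\cF_B}L^{\rm odds}(f)+\eps\le(1+\eta)\OPT_B+\eps .
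\]
The score is a branching program with $\mathrm{poly}(m,B,1/\eps)$ nodes, regardless of $n$ and $|\cH|$.
\end{corollary}

\begin{proof}
Take a nondecreasing $r$ of degree $k=\exp(O(\eta^{-1/2}))$ with $c(r)\le1+\eta$. The proof of Lemma~\ref{lem:transfer} needs the weak learner to compete only with products of at most $k$ members of $\cH$. Exhaustive search over these $|\cH|^k$ products does so. Apply Theorem~\ref{thm:upper}(a) with $\eps/4$.
\end{proof}

\subsection{Upper Bound for Equalized Odds}

The \emph{trade-off function} of a pair of distributions on a finite set, one for each label, is $R(u)=\min\{\FP:\FN\le u\}$, the minimum being over randomized tests. We use two classical facts \citep{blackwell1953}; see also \citet[Section~2]{dong2022}. First, such trade-off functions are exactly the continuous, convex, piecewise linear functions on $[0,1]$ with $0\le R(u)\le1-u$. Second, if two pairs have trade-off functions $R\le R'$, then a single Markov kernel maps the first pair to the second. We set $R(u)=0$ for $u>1$.

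\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $f\in\cF_B$, and assume that $f$ is fair or that $r$ is nondecreasing. In both cases we show that $L(g)\le c(r)L^{\rm odds}(f)+4\eps$.

\textbf{Step 1: Imitating one threshold.}
Fix a group $a$ and $t\in[-M,M]$, and let $\psi=r(f(\cdot,a)-t)$. Expanding the powers shows that Lemma~\ref{lem:transfer} applies to $\psi$. By Cauchy--Schwarz and $\sum_z\sqrt{p_zq_z}\le1$,
\[
\sum_z\min\{p_z,q_z\}\,|\Delta_z(\psi)|\le\sum_z\sqrt{p_zq_z}\,|\Delta_z(\psi)|\le\eps^2 .
\]
Consider the test that accepts cell $z$ with probability $\E_{a,y}[\psi\mid z]$ clipped to $[0,1]$, where $y=+1$ if $p_z\ge q_z$ and $y=-1$ otherwise. By Jensen's inequality,
\[
\FN\le\sum_zp_z\big(1-\E_{a,+}[\psi\mid z]\big)_++\sum_{z:\,p_z<q_z}p_z|\Delta_z(\psi)|\le\E_{a,+}(1-\psi)_++\eps^2 .
\]
In the same way, $\FP\le\E_{a,-}\psi_++\eps^2$. Put
\[
\alpha(t)=\E\big(1-r(V_+-t)\big)_+,\qquad\beta(t)=\E\big(r(-V_--t)\big)_+ .
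\]
Then $\E_{a,+}(1-\psi)_+\le\alpha(t)$ and $\E_{a,-}\psi_+\le\beta(t)$. These are equalities if $f$ is fair, and they follow from stochastic domination if $r$ is nondecreasing. So the trade-off function $R_a$ of the pair $(p,q)$ in group $a$ satisfies
\begin{equation}
\label{eq:roc}
R_a\big(\alpha(t)+\eps^2\big)\le\beta(t)+\eps^2 .
\end{equation}

\textbf{Step 2: One score for all groups.}
The function $R=\max_aR_a$ is the trade-off function of some pair $(S_+,S_-)$ on a finite set, and it also satisfies \eqref{eq:roc}. Since $R_a\le R$, we can generate from $(a,z)$ a variable $s$ whose law under $\Pp_{a,\pm}$ is $S_\pm$ for every $a$. Let $g_0$ be $\frac12\ln\frac{\pi_+S_+(s)}{\pi_-S_-(s)}$ clipped to $[-M,M]$. This score satisfies equalized odds. For $|t|<M$, the test $\{g_0>t\}$ minimizes $\pi_+e^{-t}\FN+\pi_-e^t\FP$ among all tests based on $s$.

\textbf{Step 3: Integrating over thresholds.}
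We have
\[
e^{-g_0}=\eps+\int_{-M}^Me^{-t}\bone[g_0\le t]\,dt,\qquad e^{g_0}=\eps+\int_{-M}^Me^{t}\bone[g_0>t]\,dt .
\]
Take expectations and compare $\{g_0>t\}$ with the test provided by \eqref{eq:roc} for $R$. This gives
\begin{align*}
L(g_0)&\le\eps+\eps^2e^M+\pi_+\int_\R e^{-t}\alpha(t)\,dt+\pi_-\int_\R e^t\beta(t)\,dt\\
&=2\eps+\pi_+I_+(r)\bar L_+(f)+\pi_-I_-(r)\bar L_-(f),
\end{align*}
where we substituted $u=V_+-t$ and $u=-V_--t$. Lemma~\ref{lem:round} completes the proof.
\end{proof}

\subsection{Upper Bound for Equal Opportunity}

Here only the law of the score on positives is shared between groups. We choose that law so that nothing is lost on negatives, and show that at most a factor $e/2$ is lost on positives.

\begin{lemma}
\label{lem:carleman}
Let $Q:(0,1]\to\R$ be bounded and nondecreasing. Put $s(u)=\frac1u\int_0^uQ$ and $G=s+\ln(1+Q-s)$. Then
\[
\int_0^ue^{G}=u\,e^{s(u)}\quad\text{for all }u\in(0,1],\qquad\text{and}\qquad\int_0^1e^{-G}\le\frac e2\int_0^1e^{-Q}.
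\]
\end{lemma}

\begin{proof}
Let $D=Q-s\ge0$. Almost everywhere $us'=D$, so $(ue^{s})'=e^{s}(1+D)=e^G$. This proves the identity. Likewise $(ue^{-s})'=e^{-s}(1-D)$, so $\int_0^1e^{-s}(D-1)=-e^{-s(1)}\le0$. It now suffices to multiply the inequality
\[
\frac1{1+D}\le\frac{e^{1-D}}2+\frac{D-1}4\qquad(D\ge0)
\]
by $e^{-s}$ and integrate. To verify this inequality, put $x=D-1$. For $x\ge2$ the left side is at most $1/4\le x/4$. For $-1\le x\le2$, use $e^{-x}\ge1-x+x^2/2-x^3/6$. The right side minus the left side, multiplied by $4(2+x)$, is then at least $x^2(1+x/3-x^2/3)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
\textbf{Step 1: Making the means agree.}
Call a cell \emph{bad} if $|\Delta_z(f)|>\eps$. By Lemma~\ref{lem:transfer}, the sum of $\sqrt{p_zq_z}$ over the bad cells of all groups is at most $\eps^2$. For the analysis only, define a label-dependent function $\tilde f$ on the sample. On a bad cell, let $\tilde f=\frac12\ln(p_z/q_z)$. On any other cell, let $\tilde f=f$ for positives and $\tilde f=f+\Delta_z(f)$ for negatives. In each cell, $\tilde f$ has the same mean $\mu_z$ for all labels present. A bad cell contributes $\sqrt{p_zq_z}$ to each of $\E_{a,+}e^{-\tilde f}$ and $\E_{a,-}e^{\tilde f}$. Bounding the maximum over groups of the bad cells' contributions by their sum, we get
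\begin{equation}
\label{eq:tilde}
L^{\rm opp}(\tilde f)\le e^\eps L^{\rm opp}(f)+\eps^2 .
\end{equation}

\textbf{Step 2: The score.}
Let $Q$ be the quantile function of the variable $V_+$ associated with $\tilde f$, and take $s$ and $G$ from Lemma~\ref{lem:carleman}. In group $a$, number the cells with $p_z>0$ as $1,\dots,J$ so that $\lambda_j=q_j/p_j$ is nonincreasing. Let $u_j=p_1+\dots+p_j$. In cell $j$, draw $U$ uniformly from $(u_{j-1},u_j)$ and put $g_0=G(U)$. In cells with $p_z=0$, put $g_0=-\infty$. Under every $\Pp_{a,+}$ the variable $U$ is uniform on $(0,1)$. So $g_0$ satisfies equal opportunity, and $\E_{a,+}e^{-g_0}\le\frac e2\bar L_+(\tilde f)$.

\textbf{Step 3: The negatives.}
Under $\Pp_{a,+}$, the first $j$ cells have probability $u_j$, and $\tilde f$ stochastically dominates $V_+$. Hence $u_js(u_j)\le\sum_{i\le j}p_i\mu_i$, and Jensen's inequality gives $u_je^{s(u_j)}\le\sum_{i\le j}p_ie^{\mu_i}$. Summing by parts with $\lambda_{J+1}=0$,
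\[
\E_{a,-}e^{g_0}=\sum_j\lambda_j\int_{u_{j-1}}^{u_j}e^G=\sum_j(\lambda_j-\lambda_{j+1})\,u_je^{s(u_j)}\le\sum_iq_ie^{\mu_i}\le\E_{a,-}e^{\tilde f}.
\]

\textbf{Step 4: Sharing the factor.}
The score $g_0+\frac12\ln(e/2)$ is fair and has loss at most $\sqrt{e/2}\,L^{\rm opp}(\tilde f)$. Since $L(g)\le1$, we may assume that $\sqrt{e/2}\,L^{\rm opp}(f)\le1$. By \eqref{eq:tilde} and $\eps\le1/2$, the loss is then at most $\sqrt{e/2}\,L^{\rm opp}(f)+2\eps$. Apply Lemma~\ref{lem:round}.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{Hiding an Ensemble from the Booster}

Let $\ell$ be either the exponential loss $e^{-v}$ or the logistic loss $\ln(1+e^{-v})$. Definition~\ref{def:price} applies to both, with the loss of $g$ taken to be $\E\ell(Yg)$.

\begin{definition}[Template]
A \emph{$k$-template} is a joint law of $(A,Z,Y,F)$ in which $A\in[m]$, $Z$ takes finitely many values, every pair $(a,y)$ has positive probability, and $F$ is bounded and fair. In addition, whenever both labels have positive probability given $(a,z)$, we require
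\[
\E[F^j\mid a,z,Y=+1]=\E[F^j\mid a,z,Y=-1]\qquad(j=1,\dots,k).
\]
The \emph{value} of the template is the infimum of $\E\ell(YG)$ over fair $G\in[-\infty,\infty]$ generated from $(A,Z)$ by a Markov kernel.
\end{definition}

Here $F$ plays the role of the benchmark, and $Z$ is all that the booster will learn.

\begin{lemma}[Hiding]
\label{lem:hide}
If $C$ is attainable at depth $k$ with $m$ groups, then every $k$-template with $m$ groups has value at most $C\cdot\E\ell(YF)$.
\end{lemma}

\begin{proof}
Let $|F|\le B$ and $\eps>0$. Take $T$, $\nu$ and the booster from Definition~\ref{def:price}, with $\rho=1$.

\textbf{Step 1: Writing $F$ as an ensemble.}
For a large integer $d$, let $F'$ be $F$ rounded to the nearest point of $\{B(2j/d-1):0\le j\le d\}$. Given $F'$, draw $\xi\in\{\pm1\}^d$ uniformly subject to $\frac Bd\sum_j\xi_j=F'$. Comparing sampling with and without replacement gives
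\[
\E\Big[\prod_{j\in S}\xi_j\,\Big|\,A,Z,Y,F\Big]=(F/B)^{|S|}+O_k(1/d)\qquad(|S|\le k).
\]
Let $\cH$ consist of the functions $\pm\xi_j$ and all $\pm1$-valued functions of $(a,z)$. For fixed $(a,z)$, a tree in $\cH_k$ is a polynomial in $\xi$ of degree at most $k$, with coefficients of total absolute value at most $2^k$. If $d$ is large, its conditional means given $(a,z,+1)$ and $(a,z,-1)$ therefore differ by at most $\nu/4$.

\textbf{Step 2: The sample.}
Along a sequence $n\to\infty$, choose $n$ tuples $(a_i,z_i,y_i,\xi^i)$ whose empirical law converges to that of $(A,Z,Y,\xi)$, has the same support, and makes $F'$ exactly fair. To do so, approximate by rationals the law of $(A,Y)$, the laws of $F'$ given $(A,Y)$, and the laws of $(Z,\xi)$ given $(A,Y,F')$, using equal approximations for equal laws. Then permute the vectors $\xi^i$ uniformly and independently within each class $(a,z,y)$. Put $x_i=i$, and regard the members of $\cH$ as functions of $i$. For every permutation, $F'$ is a fair member of $\cF_B$.

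\textbf{Step 3: The weak learner.}
Given $w$, call example $i$ \emph{heavy} if $w_i>n^{-1/2}$ and \emph{light} otherwise. In a cell $(a,z)$, let $W_\pm$ be the total weight of the light examples with label $\pm1$. Let $h_w$ predict correctly on heavy examples, and predict the label with the larger $W_\pm$ on the light examples of each cell. Then
\[
\E_w[Yh_w]=w(\text{heavy})+\sum_{(a,z)}|W_+-W_-| .
\]
Fix $w$ and a tree $h\in\cH_k$, and consider $\sum_{i\text{ light}}w_iy_ih(x_i)$ as a function of the permutations. For large $n$, Step~1 shows that its mean is at most $\sum_{(a,z)}|W_+-W_-|+\nu/2$. A sum $\sum_{i\le N}w_ib_{\sigma(i)}$, with $\sigma$ a uniform permutation and $|b_j|\le1$, has variance at most $2\sum_iw_i^2$. The variance of our sum is thus at most $2n^{-1/2}$. The number of trees does not depend on $n$. By Chebyshev's inequality, $h_w$ is a valid answer for a $(1,\nu)$-weak learner with probability $1-O(n^{-1/2})$.

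Run the booster with the answers $h_w$. This run is independent of the permutations, so all $T$ answers are valid with probability $1-o(1)$. Fix permutations for which they are all valid with probability greater than $1/2$ over the booster's coins. Consider the weak learner that returns $h_w$ when it is valid and an exact maximizer otherwise. Against this learner, some successful run of the booster receives only the answers $h_w$.

\textbf{Step 4: Passing to the limit.}
The output of that run is fair, and its loss is at most $C\,\E\ell(YF')+\eps+o(1)$. At most $T\sqrt n$ examples were ever heavy. On the others, the law of the output is a kernel $K_n(\cdot\mid a,z)$. Along a subsequence, these kernels converge weakly on $[-\infty,\infty]$. The limit is fair for the template, because the exceptional examples have vanishing mass. By lower semicontinuity, its loss is at most $C\,\E\ell(YF')+\eps$. Let $d\to\infty$ and then $\eps\to0$.
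\end{proof}

\begin{remark}
The proof allows $T=o(\sqrt n)$. The answer $h_w$ can lie outside $\cH$ only when the booster makes an example heavy. If its weights depend only on the group, the label and the earlier predictions, as in \textsc{FairProj}, then for large $n$ every answer belongs to $\cH$.
\end{remark}

If $\pi_\pm=1/2$ and $G$ satisfies equalized odds, the error rates $\FN(t)$ and $\FP(t)$ of the test $\{G>t\}$ are common to all groups, and
\begin{equation}
\label{eq:layer}
L(G)=\frac12\int_\R\big(e^{-t}\FN(t)+e^t\FP(t)\big)\,dt .
\end{equation}
We may therefore bound the integrand using a different group for each $t$.

\begin{example}[Two groups already force a cost]
\label{ex:two}
Let $(A,Y)$ be uniform on $[2]\times\{\pm1\}$. Independently, let $YF/\ln2$ equal $-3,-1,1,3$ with probabilities $\frac1{70},\frac1{70},\frac4{70},\frac{64}{70}$. Then $L(F)=20/70$. In group 1, let $Z=F$. In group 2, let $Z=0$ if $YF\le\ln2$ and $Z=Y$ otherwise. On $Z=0$ the mean of $F$ is zero for both labels, so this is a $1$-template.

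In group 1, $F$ is half the log-likelihood ratio of $Z$. The integrand in \eqref{eq:layer} is therefore at least that of $F$, which is $\frac4{70}\cosh t$ for $|t|<\ln2$. Group 2 forces the integrand to be at least $\frac6{70}e^{-|t|}$, which is larger for $|t|<\frac12\ln2$. Integrating the difference gives $L(G)\ge(26-4\sqrt2)/70>1.017\,L(F)$.
\end{example}

\subsection{Lower Bound for Equalized Odds}

For measures $P_+,P_-$ on $\R$ that are finite on bounded sets, define
\[
\Lambda_k(P_+,P_-)=\inf_{\deg r\le k}\ \int(1-r)_+\,dP_++\int r_+\,dP_- .
\]

\begin{lemma}[Duality]
\label{lem:dual}
Suppose that $P_+$ and $P_-$ both dominate a positive multiple of Lebesgue measure on a common interval. For every $\lambda<\Lambda_k(P_+,P_-)$ there are compactly supported measures $\mu_\pm\le P_\pm$ with equal moments of orders $0,\dots,k$ and mass at least $\lambda$.
\end{lemma}

\begin{proof}
Let $J_S(r)$ be the objective with both integrals restricted to $[-S,S]$. Since $(1-r)_++r_+\ge|r|$, the sets $\{r:J_S(r)\le\lambda\}$ are compact for large $S$. They decrease with $S$, and by monotone convergence their intersection is empty. So there is an $S$ with $J_S(r)>\lambda$ for all $r$. Now
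\[
J_S(r)=\max_{0\le\phi_\pm\le1}\ \int_{[-S,S]}(1-r)\phi_+\,dP_++\int_{[-S,S]}r\phi_-\,dP_- .
\]
The pairs $\phi_\pm$ form a convex weak-$*$ compact set, and the expression is affine and continuous in each argument. By the minimax theorem \citep{sion1958}, one pair makes it at least $\lambda$ for all $r$. Let $\mu_\pm=\phi_\pm P_\pm$ on $[-S,S]$. Boundedness from below in $r$ forces the moments to agree, and $r=0$ gives the bound on the mass.
\end{proof}

\begin{proposition}
\label{prop:odds}
The price of equalized odds at depth $k$ is at least $c_k$.
\end{proposition}

\begin{proof}
Let $0<c<c_k$. By \eqref{eq:ck} and Lemma~\ref{lem:dual}, there are measures $\mu_\pm\le e^{\pm u}du$ on some interval $[-S,S]$ with matching moments and mass at least $2c$.

Fix an integer $N$. Index the groups by the multiples $\tau$ of $1/N$ in $[-N,N]$, and let $(A,Y)$ be uniform. Independently, let $YF$ have density $\kappa e^u$ on $[-N-S,N+S]$, where $\kappa$ is the normalizing constant. Then $F$ is fair and $L(F)=2\kappa(N+S)$. The translate of $\kappa e^{\pm\tau}\mu_\pm$ by $\tau$ is dominated by the law of $F$ given $Y=\pm1$. In group $\tau$, set $Z=0$ on these two submeasures and $Z=Y$ elsewhere. This is a $k$-template.

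In group $\tau$, a test that accepts $Z=0$ with probability $\theta$ has $\FN\ge2c\kappa e^\tau(1-\theta)$ and $\FP\ge2c\kappa e^{-\tau}\theta$. Hence $e^{-\tau}\FN+e^\tau\FP\ge2c\kappa$. For each $t\in[-N,N]$, use the nearest $\tau$ in \eqref{eq:layer}. This shows that the value of the template is at least $2Nc\kappa e^{-1/N}$. By Lemma~\ref{lem:hide}, the price is at least $cNe^{-1/N}/(N+S)$. Let $N\to\infty$ and then $c\to c_k$.
\end{proof}

\subsection{Lower Bound for Equal Opportunity}

\begin{proposition}
\label{prop:opp}
The price of equal opportunity at depth one is at least $\sqrt{e/2}$.
\end{proposition}

\begin{proof}
Let $u_0=e^{-N}$, and let $\omega$ be a finitely supported measure on $[u_0,1]$. There is one group for each atom $v$ of $\omega$. We use unnormalized masses, which does not affect ratios of losses. The positives have total mass $1$, divided equally among the groups. The negatives of group $v$ have mass $\omega(\{v\})$.

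A positive example in any group has $F=\ln\max\{U,u_0\}$, with $U$ uniform on $(0,1)$. A negative example in group $v$ has
\[
F=s(v):=\E\big[\ln\max\{U,u_0\}\mid U\le v\big]=\ln v-1+u_0/v .
\]
In group $v$, put $Z=0$ for the negatives and for the positives with $U\le v$, and put $Z=1$ otherwise. This is a $1$-template for equal opportunity, and $F$ has loss $N+1+\int e^{s(v)}\,d\omega(v)$.

Consider a fair score generated from $(A,Z)$, and let $Q$ be its quantile function on positives. In group $v$, its law on the cell $Z=0$, multiplied by $v$, is dominated by its law on positives. The mean of its exponential on that cell is therefore at least $v^{-1}\int_0^ve^{Q}$. With $W(u)=\int_{v\ge u}v^{-1}d\omega(v)$, its loss is at least
\[
\int_0^1\big(e^{-Q}+We^{Q}\big)\,du\ge2\int_0^1\sqrt W\,du .
\]
Let $\omega$ converge weakly to $e\,v^{-2}dv$ on $[u_0,1]$. The loss of $F$ tends to
\[
N+1+\int_{u_0}^1e^{u_0/v}\,\frac{dv}v\le2N+3 .
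\]
For $u\ge u_0$, the function $W(u)$ tends to $\frac e2(u^{-2}-1)\ge\frac e2(u^{-1}-1)^2$. By Fatou's lemma and Lemma~\ref{lem:hide}, the price is at least $2\sqrt{e/2}\,(N-1)/(2N+3)$. Let $N\to\infty$.
\end{proof}

\subsection{Why the Exponential Loss?}

The logistic loss controls only the first moment of an ensemble's mistakes. This is too weak to make polynomials of higher degree useful, and linear polynomials do not give a constant factor.

\begin{theorem}[Logistic loss]
\label{thm:logistic}
For the logistic loss and equalized odds with $m$ groups, no factor below $m/80$ is attainable at any depth $k$.
\end{theorem}

\begin{proof}
Let $\tau_j=2^j$ for $j\in[m]$, and let $b=2\tau_m$. Let $\omega$ have density $b|u|^{-3}$ on $(-\infty,-b]$, so that $\int|u|\,d\omega=1$ and $\int u^2d\omega=\infty$. Writing $\delta_v$ for the unit mass at $v$, put
\[
P_+=\omega+\delta_0,\qquad P_-=\omega+\sum_je^{\tau_j}\delta_{-2\tau_j}.
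\]

We claim that $\Lambda_k(P_+,e^{-\tau_j}P_-)\ge1/(4\tau_j)$. If $\deg r\ge2$, the objective is at least $e^{-\tau_j}\int|r|\,d\omega=\infty$. If $r$ is affine and the objective is below $1/4$, then $r(0)>3/4$ and $r(-2\tau_j)<1/4$. It follows that $1-r(u)\ge|u|/(4\tau_j)$ for $u\le-2\tau_j$. Integrating against $\omega$ proves the claim.

Lemma~\ref{lem:dual} now gives $\mu^j_+\le P_+$ and $\mu^j_-\le e^{-\tau_j}P_-$ with matching moments and mass at least $1/(5\tau_j)$. Restrict $P_\pm$ to a compact interval containing all their supports, and choose $\kappa>0$ so that $\kappa P_\pm$ have mass at most one. Let $(A,Y)$ be uniform. In every group, given $Y=\pm1$, let $F$ have law $\kappa P_\pm$ with the remaining mass placed at $\pm W$, where $\ell(W)\le\kappa$. From $\ell(v)\le(-v)_++e^{-|v|}$ and $\ell(0)=\ln2$ we get
\[
\int\ell(u)\,dP_++\int\ell(-u)\,dP_-\le\ln2+1+2\int e^{-|u|}d\omega+\sum_je^{-\tau_j}\le2 .
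\]
Thus $\E\ell(YF)\le2\kappa$.

In group $j$, set $Z=0$ on the submeasures $\kappa\mu_+^j$ and $\kappa e^{\tau_j}\mu^j_-$, and $Z=Y$ elsewhere. This is a $k$-template. In group $j$, every test based on $Z$ has $\FN+e^{-\tau_j}\FP\ge\kappa/(5\tau_j)$. Every fair $G$ generated from $(A,Z)$ therefore satisfies
\[
\E\ell(YG)=\frac12\int_\R\frac{\FN(t)+e^t\FP(t)}{1+e^t}\,dt\ge\frac14\sum_{j=1}^m\int_{-\tau_j}^{-\tau_j/2}\frac\kappa{5\tau_j}\,dt=\frac{\kappa m}{40}.
\]
Apply Lemma~\ref{lem:hide}.
\end{proof}

\section{Discussion and Limitations}
\label{sec:discussion}

\paragraph{The constants are worst-case.}
The factors $\sqrt{e/2}$ and $e/2$ are approached as the number of groups and the norm of the ensemble grow. Example~\ref{ex:two} shows that equalized odds has a cost already for two groups, but we do not know the best factor for a fixed $m$. The ensembles in Theorem~\ref{thm:logistic} have norm at least exponential in $m$.

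\paragraph{Other constraints.}
We have not determined the price of equal opportunity at depth $k\ge2$, the price of demographic parity under the exponential loss, or the price of any notion when the attribute is unavailable at prediction time.

\paragraph{Scalability and generalization.}
The number of calls in Theorem~\ref{thm:upper} is polynomial for fixed depth, and we have not tried to minimize it. The exponent in Corollary~\ref{cor:ptas} grows quickly as $\eta\to0$. The number of nodes in the output does not depend on $n$, but on new data one can expect only approximate fairness. We prove no generalization bound and report no experiments.

\section{Conclusion}
\label{sec:conclusion}

Training on balanced distributions can yield a provably fair classifier with a boosting guarantee. Relative to the best fair ensemble, the unavoidable cost in exponential loss is a factor $\sqrt{e/2}$ for equal opportunity and $e/2$ for equalized odds. Further rounds do not reduce these factors. For equalized odds, trees of depth $k$ reduce the factor to $1+\Theta(1/\log^2k)$, whereas under the logistic loss it is unbounded at every depth.

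\section*{Broader Impact}

Equalizing score distributions can require adding noise to the scores of groups that are predicted well. Our method also uses the protected attribute when it makes a prediction. Either feature may be unlawful or inappropriate in a given application, and our theorems do not address whether these fairness criteria are the right ones to impose.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2018)]{agarwal2018}
A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford, and H.~Wallach. A reductions approach to fair classification. In \emph{ICML}, 2018.

\bibitem[Asiaee and Aryan(2026)]{asiaee2026}
A.~Asiaee and K.~Aryan. Projected boosting with fairness constraints: Quantifying the cost of fair training distributions. arXiv:2602.05713, 2026.

\bibitem[Bazzi(2009)]{bazzi2009}
L.~Bazzi. Polylogarithmic independence can fool DNF formulas. \emph{SIAM J. Comput.}, 38, 2009.

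\bibitem[Bizeul and Klartag(2025)]{bizeul2025}
P.~Bizeul and B.~Klartag. Polynomial approximation in $L^2$ of the double exponential via complex analysis. Preprint, 2025.

\bibitem[Blackwell(1953)]{blackwell1953}
D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24, 1953.

\bibitem[Cruz et~al.(2023)]{cruz2023}
A.~F. Cruz, C.~Bel\'em, S.~Jesus, J.~Bravo, P.~Saleiro, and P.~Bizarro. FairGBM: Gradient boosting with fairness constraints. In \emph{ICLR}, 2023.

\bibitem[Cruz and Hardt(2024)]{cruz2024}
A.~F. Cruz and M.~Hardt. Unprocessing seven years of algorithmic fairness. In \emph{ICLR}, 2024.

\bibitem[Daniely(2015)]{daniely2015}
A.~Daniely. A PTAS for agnostically learning halfspaces. In \emph{COLT}, 2015.

\bibitem[Dong et~al.(2022)]{dong2022}
J.~Dong, A.~Roth, and W.~J. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 84, 2022.

\bibitem[Freund and Schapire(1997)]{freund1997}
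Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55, 1997.

\bibitem[Globus-Harris et~al.(2023)]{globus2023}
I.~Globus-Harris, V.~Gupta, C.~Jung, M.~Kearns, J.~Morgenstern, and A.~Roth. Multicalibrated regression for downstream fairness. arXiv:2209.07312; conference version, 2023.

\bibitem[Gopalan et~al.(2022)]{gopalan2022}
P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan, and U.~Wieder. Omnipredictors. In \emph{ITCS}, 2022.

\bibitem[Hardt et~al.(2016)]{hardt2016}
M.~Hardt, E.~Price, and N.~Srebro. Equality of opportunity in supervised learning. In \emph{NeurIPS}, 2016.

\bibitem[Hardy et~al.(1952)]{hardy1952}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert2018}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

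\bibitem[Hu et~al.(2023)]{hu2023}
L.~Hu, I.~Livni-Navon, O.~Reingold, and C.~Yang. Omnipredictors for constrained optimization. In \emph{ICML}, 2023.

\bibitem[Kalai et~al.(2008)]{kalai2008}
A.~T. Kalai, A.~R. Klivans, Y.~Mansour, and R.~A. Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 37, 2008.

\bibitem[Kalai and Servedio(2005)]{kalai2005}
A.~T. Kalai and R.~A. Servedio. Boosting in the presence of noise. \emph{J. Comput. Syst. Sci.}, 71, 2005.

\bibitem[Kearns and Mansour(1999)]{kearns1999}
M.~Kearns and Y.~Mansour. On the boosting ability of top-down decision tree learning algorithms. \emph{J. Comput. Syst. Sci.}, 58, 1999.

\bibitem[Koekoek et~al.(2010)]{koekoek2010}
R.~Koekoek, P.~A. Lesky, and R.~F. Swarttouw. \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer, 2010.

\bibitem[Lubinsky(2007)]{lubinsky2007}
D.~S. Lubinsky. A survey of weighted polynomial approximation with exponential weights. \emph{Surv. Approx. Theory}, 3, 2007.

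\bibitem[Mansour and McAllester(2002)]{mansour2002}
Y.~Mansour and D.~McAllester. Boosting using branching programs. \emph{J. Comput. Syst. Sci.}, 64, 2002.

\bibitem[Mukherjee et~al.(2013)]{mukherjee2013}
I.~Mukherjee, C.~Rudin, and R.~E. Schapire. The rate of convergence of AdaBoost. \emph{J. Mach. Learn. Res.}, 14, 2013.

\bibitem[Nevai and Totik(1986)]{nevai1986}
P.~Nevai and V.~Totik. Weighted polynomial inequalities. \emph{Constr. Approx.}, 2, 1986.

\bibitem[Shilova et~al.(2026)]{shilova2026}
V.~Shilova, A.~Sakho, Y.~Boumoussou, L.~Risser, J.-M. Loubes, and E.~Malherbe. OT-FairBoost: Optimal transport-guided gradient boosting for fairness regularization on tabular data. arXiv:2607.28014, 2026.

\bibitem[Sion(1958)]{sion1958}
M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.

\bibitem[Woodworth et~al.(2017)]{woodworth2017}
B.~Woodworth, S.~Gunasekar, M.~I. Ohannessian, and N.~Srebro. Learning non-discriminatory predictors. In \emph{COLT}, 2017.

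\end{thebibliography}

\appendix

\section{Proof Details}

\subsection{Proof of Proposition~\ref{prop:ck}}
\label{app:ck}

\textbf{Step 1: Depth one.}
The polynomial $(1+u)/2$ gives $c_1\le e/2$. Conversely, let $\mu_+=e^udu$ on $(-\infty,1]$, and let $\mu_-$ be its mirror image. Both measures have mass $e$ and first moment zero. For every affine $r$,
\[
I_+(r)+I_-(r)\ge\int(1-r)\,d\mu_++\int r\,d\mu_-=e .
\]

\textbf{Step 2: A polynomial concentrated near zero.}
Let $\phi_j$ be the orthonormal polynomials for the probability measure $d\varsigma=du/(\pi\cosh u)$. These are rescaled Meixner--Pollaczek polynomials \citep[Section~9.7]{koekoek2010}. The polynomial $\phi_j$ has the parity of $j$, and
\[
\tfrac2\pi\,u\,\phi_j=(j+1)\phi_{j+1}+j\phi_{j-1}.
\]
Let $\gamma_j=\binom{2j}j4^{-j}$, so that $(2j+2)\gamma_{j+1}=(2j+1)\gamma_j$ and $\gamma_j^2=\Theta(1/(j+1))$. Let $b_j=\ln\frac{N+2}{j+1}$, so that $b_{N+1}=0$. Define the even polynomial
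\[
P=\sum_{j=0}^N(-1)^j\gamma_jb_j\,\phi_{2j}.
\]
The recurrence gives
\[
\tfrac2\pi\,uP=\sum_{j=0}^N(-1)^j(2j+1)\gamma_j(b_j-b_{j+1})\,\phi_{2j+1}.
\]
Since $0\le b_j-b_{j+1}\le1/(j+1)$, we have $\int u^2P^2d\varsigma=O(\log N)$. The terms with $j\le\sqrt N$ give $\int P^2d\varsigma=\Omega(\log^3N)$. Hence
\[
\lambda:=\frac{\int u^2P^2\,d\varsigma}{\int P^2\,d\varsigma}=O(1/\log^2N).
\]

\textbf{Step 3: The upper bound.}
Let $r(u)=\int_{-1}^uP^2\big/\int_{-1}^1P^2$, with both integrals taken in Lebesgue measure. This polynomial is nondecreasing, has degree $4N+1$, and satisfies $r(1)=1$ and $r(-u)=1-r(u)$. So $I_+(r)=I_-(r)$, and integration by parts gives
\[
c(r)=\int_{-\infty}^1r'(u)e^u\,du=1+\int_{-1}^1r'(u)(\cosh u-1)\,du+\int_1^\infty r'(u)e^{-u}\,du .
\]
We have $\cosh u-1\le u^2/\cosh u$ for $|u|\le1$, and $e^{-u}\le u^2/\cosh u$ for $u\ge1$. Also,
\[
\int_{-1}^1P^2du\ge\int_\R\frac{(1-u^2)P^2}{\cosh u}\,du=(1-\lambda)\int_\R\frac{P^2}{\cosh u}\,du .
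\]
For large $N$ it follows that
\[
c(r)\le1+\int_\R\frac{u^2r'(u)}{\cosh u}\,du\le1+\frac\lambda{1-\lambda}.
\]
Taking $N=\lfloor(k-1)/4\rfloor$ gives $c(r)\le1+O(1/\log^2k)$.

\textbf{Step 4: The lower bound.}
We use the Markov--Bernstein inequality of \citet{nevai1986}. There is an absolute constant $C$ such that every polynomial $s$ of degree at most $k$ satisfies
\[
\sup_u|s'(u)|e^{-|u|}\le\sigma\,\sup_u|s(u)|e^{-|u|},\qquad\sigma=C\log(k+1).
\]
We may assume that $\sigma\ge1$. Given $r$ of degree at most $k$, put $s=2r-1$ and
\[
\Psi(u)=(1-s(u))_+e^u+(1+s(u))_+e^{-u}-2e^{-|u|},
\]
so that $\frac12(I_+(r)+I_-(r))=1+\frac14\int\Psi$. For $u\ge0$,
\[
\Psi=\begin{cases}
(s-1)e^{-u},&s>1,\\
2(1-s)\sinh u,&|s|\le1,\\
(|s|-1)e^u+4\sinh u,&s<-1.
\end{cases}
\]
The case $u\le0$ follows from the symmetry $(u,s)\mapsto(-u,-s)$. Thus $\Psi\ge(|s|-1)_+e^{-|u|}$ everywhere, and $\Psi(u)\ge u$ whenever $u\ge0$ and $s(u)\le1/2$.

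Let $K=\sup_u|s(u)|e^{-|u|}$. The function $s(u)e^{-|u|}$ is $2\sigma K$-Lipschitz. If $K\ge4$, then $|s|e^{-|u|}\ge2$ on an interval of length $1/(2\sigma)$. On that interval $\Psi\ge1$, so $\int\Psi\ge1/(2\sigma)$. If $K<4$, then $|s'|\le11\sigma$ on $[-1,1]$. By symmetry we may assume that $s(0)\le0$. Then $s\le1/2$ on $[0,1/(22\sigma)]$, so $\int\Psi\ge\frac12(22\sigma)^{-2}$. In both cases $\int\Psi=\Omega(\sigma^{-2})$. By \eqref{eq:ck}, $c_k\ge1+\Omega(1/\log^2(k+1))$. \qed

\end{document}
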